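# SPURIOUS PEAKS IN THE SIEVE METHOD FOR THE SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

We study the Chow–Grenander estimate with a second-derivative penalty when the spectral density of a Gaussian process has a zero. For a $C^\infty$ density vanishing only at $\pm\pi$, the estimate is almost surely unbounded in every $L^q$, $q>1$, at all the smoothing rates proposed by Chow and Grenander. With periodic boundary conditions and suitable rates, the Dini–Lipschitz condition gives uniform consistency. This is sharp: for a density with modulus of continuity $O(1/\log(1/\delta))$, no choice of the smoothing parameter does.

*Key words and phrases.* Spectral density estimation, method of sieves, penalized likelihood, uniform consistency, Dini–Lipschitz condition.

## 1. Introduction.

Let $X_1,\dots,X_n$ be observations of a real, centered, stationary Gaussian sequence with covariances $r_t=\int_{-\pi}^{\pi}e^{it\lambda}f(\lambda)\,d\lambda$, and let

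$$I_n(\lambda)=(2\pi n)^{-1}\Big|\sum_{t=1}^nX_te^{-it\lambda}\Big|^2$$

be their periodogram. Chow and Grenander (1985), cited below as CG, estimate $f$ by $1/g$, where $g\ge0$ maximizes

$$\int_{-\pi}^{\pi}(\log g-I_ng)\,d\lambda-\varepsilon\int_{-\pi}^{\pi}(g^{(p)})^2\,d\lambda. \tag{1.1}$$

In the sieve form of the method the penalty is replaced by the constraint $\int(g^{(p)})^2\le1/\mu$. They propose $p=1$ and $p=2$. This paper concerns $p=2$.

CG assume that $\sum|tr_t|<\infty$ and that $f$ is positive. They prove strong $L^1$-consistency when $\varepsilon$ or $\mu$ is proportional to $n^{-\alpha}$, $0<\alpha<1$. For (1.1) they also obtain uniform consistency when $\alpha<1/3$ and $1/f$ lies in the Sobolev space $H^p$. They expect that the two basic assumptions can be relaxed, and we ask how far.

Later likelihood methods mostly smooth $\log f$ (Pawitan and O'Sullivan, 1994). The rate theorems of Kooperberg, Stone and Truong (1995) and Huang and Su (2021) keep $f$ bounded away from zero. Linear theory suggests that zeros should be harmless, since smoothing splines act like kernel smoothers (Silverman, 1984; Nychka, 1995), and local averages of $I_n$ are uniformly consistent for every continuous $f$. We know of no earlier study of the uniform behavior of (1.1) near a zero of $f$.

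The linear analogy turns out to fail. Applied to an input bounded by 1, the method can return a peak of height $\exp(c\varepsilon^{-1/4})$ at $\pm\pi$. Consequently a single zero at $\pi$ can destroy consistency in every $L^q$, $q>1$, even for $f\in C^\infty$. If $g$ is required to be periodic, the highest possible peak is asymptotic to $\pi^{-2}\log(1/\varepsilon)$. For uniform consistency of that version, one may drop positivity, or weaken smoothness to continuity, but not both.

The Euler equation of (1.1) resembles a biharmonic obstacle problem. Bounding the second derivative from below first, as we do, is in the spirit of Frehse (1973) and Caffarelli and Friedman (1979). We also use the classical first integral of the calculus of variations.

## 2. Results.

Throughout, $f$ is continuous on the circle and not identically zero, and $\omega$ is its modulus of continuity. We write $\Lambda=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants, which are absolute in Proposition 2.1, Lemma 2.2 and Theorem 2.4.

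Let $I\ge0$ be bounded and even, with $\int I>0$. Let $g$ maximize (1.1) with $p=2$ and with $I$ in place of $I_n$, and put $T_\varepsilon I=1/g$. In the *free problem*, which is that of CG, $g$ ranges over the nonnegative functions in $H^2(-\pi,\pi)$. In the *periodic problem* it ranges over those in $H^2$ of the circle, and all functions are extended periodically. Statements apply to both problems unless one is named.

The penalized estimate is $\hat f_{n,\varepsilon}=T_\varepsilon I_n$, with $\hat f_{n,0}=I_n$. By the Lagrange multiplier theorem for concave problems, the sieve estimate $\tilde f_{n,\mu}$ equals $\hat f_{n,\varepsilon}$ for a data-dependent $\varepsilon\ge0$. The constraint is active if $\varepsilon>0$.

It is convenient to put

$$G=\sqrt\varepsilon\,g,\qquad \nu=I/\sqrt\varepsilon .$$

**PROPOSITION 2.1.** *For $\varepsilon>0$ the maximizer exists and is unique, even and positive. Moreover:*

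(i) *$2G''''=1/G-\nu$ a.e. In the free problem $G''=G'''=0$ at $\pm\pi$.*

(ii) *$\int1/G=\int\nu$, $\ \int\nu G+2\int(G'')^2=2\pi$, and $|G'|\le\sqrt{\pi/2}\,\|G''\|_2<3$.*

(iii) *$G''\ge-2$.*

(iv) *$\|G''\|_\infty^2\le4+\log(1+10/\min G)$ and $\|G''\|_\infty^2\le C\log(2+\int\nu)$.*

(v) *Let $|G''|\le B$, $B\ge1$, $M>0$ and $r=(B\sqrt\varepsilon/M)^{1/2}$. Suppose that the mean of $I$ over $[x-2r,x+2r]$ is at most $M$ and, in the free problem, that this interval lies in $[-\pi,\pi]$. Then*

$$\int_{x-r}^{x+r}1/G\le CB/r,\qquad T_\varepsilon I(x)\le CMB^2 .$$

Part (i) and the identities in (ii) are due to CG. The next two lemmas show what happens to a narrow concentration of $I$ surrounded by a region where $I$ is very small.

**LEMMA 2.2.** *In the free problem let $0<\ell\le1$, and suppose that*

$$\int_0^\ell t\,\nu(\pi-t)\,dt\le1,\qquad N:=\ell^{3/2}\int_0^\ell\nu(\pi-t)\,dt\ge N_0,$$

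*where $N_0$ is a large absolute constant. Then $G(\pi)\le\ell^2e^{-cN}$ and $\|G''\|_2\ge c\ell$.*

**LEMMA 2.3.** *Let $\varepsilon\to0$ along a sequence. Let $I$, $\lambda_0$ and $0<R<\ell$ depend on $\varepsilon$, with $\int I$ bounded and $|\lambda_0|+\ell\le\pi$. Put*

$$K=(2\log(\ell/R))^{1/2},\qquad m=\int_{-R}^RI(\lambda_0+x)\,dx .$$

*Suppose that $K^2\asymp\Lambda$, that $mR/\sqrt{\varepsilon\Lambda}\to\infty$, and that for both signs*

$$\int_0^\ell x\,I(\lambda_0\pm x)\,dx\le K\sqrt\varepsilon .$$

*Then*

$$\max_{|x|\le2R}T_\varepsilon I(\lambda_0+x)\ge(1-o(1))\frac{m^2K}{4\pi^2\sqrt\varepsilon}.$$

These constructions are extremal. Define

$$L(\varepsilon)=\sup\{\|T_\varepsilon I\|_\infty:\ 0\le I\le1\}.$$

**THEOREM 2.4.** *As $\varepsilon\to0$,*

$$L(\varepsilon)\sim\pi^{-2}\log(1/\varepsilon)\quad\text{in the periodic problem},$$

$$\log L(\varepsilon)\asymp\varepsilon^{-1/4}\quad\text{in the free problem}.$$

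*The same holds if $I$ is restricted to smooth, strictly positive functions on the circle.*

Thus the mean value property $T_\varepsilon I\le\max I$, asserted in Proposition 2.5(v) of CG, is false for $p=2$. Its proof reflects part of the graph of $g$. This is legitimate for $p=1$, but the resulting corners are not allowed in $H^2$.

We now turn to the estimates themselves.

**THEOREM 2.5.** *There is a spectral density $f$, infinitely differentiable on the circle, positive on $(-\pi,\pi)$ and with $\log f$ integrable, that has the following property in the free problem. If $\varepsilon_n=\kappa n^{-\alpha}$ with $\kappa>0$ and $0<\alpha<2$, then with probability 1*

$$\limsup_n\ n^{-k}\|\hat f_{n,\varepsilon_n}\|_q=\infty\qquad\text{for all }k>0\text{ and }1<q\le\infty .$$

*The same holds for $\tilde f_{n,\mu_n}$ with $\mu_n=\kappa n^{-\alpha}$.*

This density satisfies assumptions (2.1) and (2.2) of CG as printed, since positivity is required there only on the open interval. CG evidently intend $\min f>0$, and their uniform consistency theorem also assumes $1/f\in H^2$, so it is not contradicted.

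The remaining lower bounds hold for both boundary conditions. The first rests on the familiar fact that $\max I_n$ has order $\log n$ (compare An, Chen and Hannan, 1983).

**PROPOSITION 2.6.** *For every $f$ and $A>0$ there is $c>0$ such that*

$$P\Big(\|\hat f_{n,\varepsilon}-f\|_\infty\ge c\ \text{ for all }0\le\varepsilon\le(A\log n/n)^4\Big)\to1 .$$

**THEOREM 2.7.** *There are $c>0$ and a spectral density $f$, vanishing only at $0$ and with $\omega(\delta)=O(1/\log(1/\delta))$, such that*

$$P\big(\|\hat f_{n,\varepsilon}-f\|_\infty\ge c\ \text{ for all }\varepsilon\ge0\big)\to1 .$$

*Hence no choice of $\varepsilon$ or $\mu$ gives uniform consistency, even if it uses both the data and $f$.*

Both of these bounds are sharp.

**THEOREM 2.8.** *Let $\varepsilon_n$ be nonrandom, with $\varepsilon_n\to0$ and $\varepsilon_n(n/\log n)^4\to\infty$. Then $\|\hat f_{n,\varepsilon_n}-f\|_\infty\to0$ with probability 1 in each of the following cases.*

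(a) *$\min f>0$.*

(b) *$\omega(\delta)\log(1/\delta)\to0$ as $\delta\to0$, and either the problem is periodic or $f(\pi)>0$.*

For $p=2$, part (a) contains the uniform consistency theorem of CG, whose proof used the mean value property. It requires no smoothness, and it replaces the barrier $n^{-1/3}$ by the exact threshold $(\log n/n)^4$.

REMARK. The condition in (b) is the Dini–Lipschitz condition from the theory of Fourier series (Zygmund, 1959). The quantity $\pi^{-2}\log(1/\varepsilon)$ is also the leading term of the Lebesgue constant of order $\varepsilon^{-1/4}$, although here the logarithm comes from the nonlinearity. We do not treat $p\ge3$.

## 3. Proof of Proposition 2.1.

(i), (ii). Since $\int I|P|$ is a norm on affine functions $P$, the $H^2$ norm of $g\ge0$ is bounded by a multiple of $\|g''\|_2+\int Ig$. Hence the functional tends to $-\infty$ with this norm. It is weakly upper semicontinuous by Fatou's lemma, and strictly concave. So it has a unique maximizer, which must be even.

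Comparing $g$ with $g+s$ gives $\int s^{-1}\log(1+s/g)\le\int I$. Letting $s\downarrow0$ shows that $1/g$ is integrable. As $g$ is Lipschitz, it has no zero. We may therefore vary $g$ freely, and

$$\int\phi/G=\int\phi\nu+2\int G''\phi'' \tag{3.1}$$

for all $\phi$ in the relevant space $H^2$. This gives (i). The choices $\phi=1$ and $\phi=G$ give the identities in (ii). The bound on $G'$ follows from $G'(0)=0$.

(iii). Suppose that $\min G''=-k<0$ is attained at $x_1$. Then $G'''(x_1)=0$, and by reflection we may assume $G'(x_1)\le0$. Let $x_2$ be the first point to the right of $x_1$ where $G''=-k/2$. It exists because $G''$ vanishes at $\pi$ or has mean zero.

On $[x_1,x_2]$ we have $G'(t)\le-k(t-x_1)/2$. Since $G(x_2)>0$, it follows that

$$G(t)\ge\tfrac k4(x_2-t)(x_2-x_1).$$

By Taylor's formula and $G''''\le1/(2G)$,

$$k/2=\int_{x_1}^{x_2}(x_2-t)G''''(t)\,dt\le2/k .$$

Thus $k\le2$.

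(iv). First suppose that $G''\le B$ on $[x-r,x+r]$, with $B>0$. On one side of $x$ we have $G(x+t)\le G(x)+Bt^2/2$. So $G\le2G(x)$ on an interval of length $\min\{r,(2G(x)/B)^{1/2}\}$, and

$$\int_{x-r}^{x+r}1/G\le S\quad\text{implies}\quad1/G(x)\le\max(2S/r,\ 2BS^2). \tag{3.2}$$

Now let $B=\max G''=G''(x_1)$. By (iii) we may assume $B>2$, so that $G'''(x_1)=0$. By (i), the function

$$H=\log G+(G'')^2-2G'G'''$$

satisfies $H'=\nu G'$. Move from $x_1$ in a direction in which $G$ increases, and stop at the next critical point of $G$ or at a free endpoint. Along the way $H$ does not decrease. At the stopping point $G'G'''=0$ and $-2\le G''\le0$. Since the oscillation of $G$ is less than 10,

$$B^2\le4+\log\big(1+10/G(x_1)\big). \tag{3.3}$$

This proves the first bound.

Put $S=\int\nu$. From (i), (ii) and $G'''(0)=0$ we get $|G'''|\le S$. So $x_1$ is at distance at least $2/S$ from any free endpoint. Then (3.2) with $r=1/(1+S)$ gives $1/G(x_1)\le2B(1+S)^2$. Substitution in (3.3) proves the second bound.

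(v). Use in (3.1) a cutoff equal to 1 on $[x-r,x+r]$ and supported in $[x-2r,x+2r]$, with $\|\phi''\|_1\le C/r$. This gives the first inequality, and (3.2) gives the second.

## 4. Proof of Lemma 2.2.

We use $t=\pi-\lambda$ as the variable, so that the endpoint is $0$. By Proposition 2.1(ii) there is $\ell'\in[\ell/2,\ell]$ with $G''(\ell')\le(2\pi/\ell)^{1/2}$. Define

$$Q(x)=G''(x)+\frac12\int_x^{\ell'}(t-x)\nu(t)\,dt .$$

Then $Q''=1/(2G)$, $Q(0)\le1/2$ and $Q(\ell')=G''(\ell')$. By convexity and Proposition 2.1(iii),

$$-2\le G''\le Q\le2\quad\text{on }[0,\tau],\qquad\tau=\ell^{3/2}/4 .$$

For $0\le x\le1$ put $u(x)=G(\tau x)/\tau^2$ and $V(x)=Q(\tau x)$. Then $|u''|\le2$, $|V|\le2$ and $V''=1/(2u)$. Since $G'''(0)=0$ and $\int_{\ell'}^\ell\nu\le2/\ell$,

$$V'(0)=-\frac\tau2\int_0^{\ell'}\nu\le-\frac N8+\frac14\le-\frac N{10}.$$

Convexity gives $V'(x)\ge-4/x$ and $V'(1/2)\le8$. With $x_1=80/N$ we obtain

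$$\int_0^{x_1}\frac{dx}u\ge\frac N{10},\qquad\int_0^{1/2}\frac{x\,dx}u=2\big[xV'-V\big]_0^{1/2}\le16. \tag{4.1}$$

By the first inequality, $u(x_0)\le x_1^2/8$ for some $x_0\le x_1$. Let $b=\max(u'(x_0),0)$. Then $u(x)\le bx+2x^2$ for $x\ge x_1$, and the second inequality gives

$$16\ge\frac12\log\frac{b+1}{b+2x_1}.$$

Hence $b+2x_1\ge e^{-32}$. If $N_0$ is large, it follows that $u'\ge c_0=e^{-32}/2$ on $[0,x_1]$. Returning to (4.1), we find

$$N/10\le c_0^{-1}\log\big(1+c_0x_1/u(0)\big).$$

Thus $u(0)\le e^{-cN}$, which proves the first assertion.

For the second, fix a small $\delta>0$ and enlarge $N_0$ so that $G(0)\le\delta\ell^2$. If $\|G''\|_2\le\delta\ell$, then $G\le3\delta\ell^2$ on $[0,\ell]$ by Proposition 2.1(ii). Take $\phi(t)=t\chi(t/\ell)$ in (3.1), where the cutoff $\chi$ equals 1 on $[0,1/2]$ and vanishes beyond 1. The result is $1/(24\delta)\le1+C\delta$, which is false for small $\delta$.

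## 5. Proof of Lemma 2.3.

Use $x=\lambda-\lambda_0$ as the variable and put $N=m/\sqrt\varepsilon$. By Proposition 2.1(iv), $|G''|\le B=C\sqrt\Lambda$. A cutoff in (3.1) gives

$$\int_{-2R}^{2R}1/G\ge N-CB/R=(1-o(1))N. \tag{5.1}$$

Since $NR\to\infty$, we have $G(x_0)\le R^2$ for some $|x_0|\le2R$. Positivity of $G(x_0\pm R)$ then forces $|G'(x_0)|\le2BR$. Therefore

$$|G'(x)|\le CBx,\qquad G(x)\le CBx^2,\qquad R\le x\le\ell. \tag{5.2}$$

On $[0,\ell]$ define

$$Q(x)=G''(x)+\frac12\int_x^\ell(t-x)\nu(t)\,dt .$$

Then $Q''=1/(2G)$, $0\le Q-G''\le K/2$ and $-2\le Q\le CB$. By convexity, $Q'\le CB/\ell$ on $[0,\ell/2]$, and

$$\int_0^{\ell/2}|Q'|\le CB,\qquad\int_0^{\ell/2}\frac{x\,dx}G=2\big[xQ'-Q\big]_0^{\ell/2}\le CB .$$

Averaging with respect to $dx/x$, we find $s\in[2R,2\Lambda R]$ and $r\in[\ell/\Lambda^2,\ell/\Lambda]$ such that

$$x|Q'(x)|+x^2/G(x)\le CB/\log\Lambda\qquad\text{at }x=s\text{ and }x=r. \tag{5.3}$$

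For small $\varepsilon$ we have $s<r$, because $\log(\ell/R)\asymp\Lambda$.

Consider $H_1=\log G+Q^2-2G'Q'$. On $[0,\ell/2]$,

$$H_1'=2Q'(Q-G'')\le CB^2/\ell,$$

so $H_1(s)\ge H_1(r)-C$. By (5.2) and (5.3), $G'Q'=o(\Lambda)$ at $s$ and at $r$, while $G(r)\ge r^2/(CB)$ and $G(s)\le CBs^2$. Hence

$$Q(s)^2\ge2\log(r/s)-o(\Lambda)=K^2-o(\Lambda).$$

As $Q\ge-2$, this means that $Q(s)\ge(1-o(1))K$. On $[0,s]$, convexity and (5.3) give

$$Q\ge Q(s)-s|Q'(s)|\ge(1-o(1))K .$$

Consequently $G''\ge(1/2-o(1))K$ on $[0,2R]$. The same argument applies on $[-2R,0]$.

Let $a=G(x_*)$ be the minimum of $G$ on $[-2R,2R]$. On that interval $G(x)\ge a+(1/4-o(1))K(x-x_*)^2$. By (5.1),

$$(1-o(1))N\le2\pi/\sqrt{aK}.$$

This is the asserted bound for $\sqrt\varepsilon/a$.

## 6. Proof of Theorem 2.4.

*Lower bounds.* In the periodic problem take $\lambda_0=0$, $\ell=1$ and $R=\varepsilon^{1/4}\Lambda$, so that $K^2\sim\Lambda/2$. Let $I$ be the indicator of $[-w,w]$, where $w^2=2K\sqrt\varepsilon\,(1-1/\Lambda)$. Lemma 2.3 applies with $m=2w$ and gives

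$$L(\varepsilon)\ge(1-o(1))\,2K^2/\pi^2\sim\Lambda/\pi^2 .$$

In the free problem let $I$ be the indicator of $\{|\lambda|\ge\pi-\varepsilon^{1/4}\}$. Lemma 2.2 with $\ell=1$ gives $L(\varepsilon)\ge\sqrt\varepsilon\exp(c\varepsilon^{-1/4})$.

In both cases the hypotheses survive sufficiently small $L^1$ perturbations. So $I$ can be made smooth and strictly positive.

For the upper bounds let $0\le I\le1$, and put $\beta=\varepsilon^{-1/2}$ and $a=\min G$. Then $\nu\le\beta$ and $U:=\|T_\varepsilon I\|_\infty=1/(\beta a)$.

*Periodic upper bound.* Proposition 2.1(iv),(v) give $U\le C\Lambda$. The first bound in (iv) then gives $|G''|\le B$, where

$$B^2=\Lambda/2+\log\Lambda+C .$$

We may assume $U\ge1$. Measure $x$ from a minimum point of $G$. Put $k=G''(0)\ge0$ and $r=(B/\beta)^{1/2}$, and fix $0<\delta<1$.

The function $G''+\beta x^2/4$ is convex, and bounded in absolute value by $2B$ on $[-2r,2r]$. Hence $G''\le k+4\delta B$ on $[-\delta r,\delta r]$. Since $Br^2/a=B^2U\to\infty$,

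$$S:=\int_{-\delta r}^{\delta r}\frac{dx}G\ge(1-o(1))\,\pi\Big(\frac2{a(k+4\delta B)}\Big)^{1/2}. \tag{6.1}$$

On the other hand, for every $y>0$ the differential equation gives

$$(y-\delta r)S\le\int_{-y}^y\frac{y-|x|}{G}\,dx\le2\big(G''(y)+G''(-y)-2k\big)+\beta y^2 .$$

Choose $y=S/(2\beta)$, and use $rS\le CB$ from Proposition 2.1(v). We get $S^2\le16\beta(B-k+C\delta B)$. Together with (6.1) this yields

$$(1-o(1))U\le\frac8{\pi^2}(k+4\delta B)(B-k+C\delta B)\le\frac2{\pi^2}(1+C\delta)^2B^2 .$$

The bounds are uniform in $I$. Let $\varepsilon\to0$ and then $\delta\to0$.

*Free upper bound.* Measure $t$ to the left from a minimum point of $G$ in $[0,\pi]$. Let $b\in[0,3)$ be the derivative of $G$ with respect to $t$ there. It vanishes unless the point is $\pi$. Put $b_1=\max(b,1/\beta)$ and $r=b_1^2/16$.

Since $\|G''\|_2^2\le\pi$, we have $G\le a+bt+2t^{3/2}\le a+2b_1t$ on $[0,r]$. We claim that

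$$\frac1{2b_1}\log\Big(1+\frac{b_1^3}{8a}\Big)\le\int_0^r\frac{dt}G\le C(\beta/b_1)^{1/2}+Cb_1^{-3/2}. \tag{6.2}$$

Only the second inequality needs proof. If $b\le1/\beta$, it follows from $\int1/G\le2\pi\beta$.

Otherwise we are at the endpoint, and Proposition 2.1(iii) gives $G\ge bt/2$ on $[0,b/2]$. Since $\int\nu G\le2\pi$, we have $\int_0^{b/2}t\nu\le4\pi/b$. Splitting at $t=(\beta b)^{-1/2}$ gives $\int_0^{b/2}\nu\le C(\beta/b)^{1/2}$. Now use in (3.1) a cutoff equal to 1 on $[0,b/4]$ and supported in $[0,b/2]$, with $\|\phi''\|_2\le Cb^{-3/2}$. As $r\le b/4$, this proves (6.2).

Since $1/\beta\le b_1<3$, it follows that $\log(1/a)\le C\sqrt\beta$, as required.

## 7. Proof of Theorem 2.5.

Let $\psi\ge0$ be smooth and supported in $[1,2]$, with $\int\psi=1$. Put $w_j=\exp(-10^j)$ and

$$f(\lambda)=\exp\{-[\log\cos(\lambda/2)]^2\}+\sum_{j\ge1}w_j^{\,j}\,\psi\Big(\frac{\pi-|\lambda|}{w_j}\Big),\qquad f(\pm\pi)=0 .$$

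All derivatives of $f$ tend to zero at $\pm\pi$, so $f$ is smooth on the circle. The first term makes $f$ positive on $(-\pi,\pi)$ and $\log f$ integrable.

Write $w=w_j$, $\ell=w_{j-1}=w^{1/10}$ and $t=\pi-\lambda$. For large $j$,

$$\int_0^\ell f\,dt\ge w^{j+1},\qquad\int_0^\ell tf\,dt\le3w^{j+2}.$$

Let $n=n_j$ be the least integer with $\kappa n^{-\alpha}\le w^{2j+3}$. Then $\kappa n^{-\alpha}\sim w^{2j+3}$. Because $\alpha<2$, we also have $\log n/n=o(w^{j+2})$.

Smoothness gives $\|EI_n-f\|_\infty=O(1/n)$. Apply (A.2) and (A.3) of the Appendix with $y=3\log n$. By the Borel–Cantelli lemma, with probability 1 and for all large $j$,

$$\int_0^\ell I_n\,dt\ge\tfrac12w^{j+1},\qquad\int_0^\ell tI_n\,dt\le4w^{j+2}.$$

Lemma 2.2 now applies, with $N\ge\frac12w^{-1/20}$, to every $\varepsilon$ in the range

$$w^{2j+3.8}\le\varepsilon\le w^{2j+2.4}. \tag{7.1}$$

So the endpoint value $a$ of $G$ is at most $\exp(-cw^{-1/20})$. Since $G\le4a$ for $0\le t\le a$,

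$$\|\hat f_{n,\varepsilon}\|_q\ge\tfrac14\sqrt\varepsilon\,a^{-(1-1/q)}.$$

Both $\log n$ and $\log(1/\varepsilon)$ are $O(j10^j)$, whereas $w^{-1/20}=\exp(10^j/20)$. As $\varepsilon_{n_j}$ satisfies (7.1), the first assertion follows.

For the sieve it suffices to show that the multiplier $\varepsilon^*$ belonging to $\mu=\kappa n_j^{-\alpha}$ satisfies (7.1). Adding the optimality inequalities for two values of $\varepsilon$ shows that $\int(g'')^2$ is nonincreasing in $\varepsilon$. At the lower end of (7.1), Lemma 2.2 gives

$$\int(g'')^2\ge c\ell^2/\varepsilon=cw^{-2j-3.6}>1/\mu .$$

So $\varepsilon^*$ lies above that end, and the constraint is active. Proposition 2.1(ii) then gives $\varepsilon^*\le\pi\mu$, which lies below the upper end.

## 8. Proof of Proposition 2.6.

Choose an interval $J_0\subset(0,\pi)$ on which $f\ge2b>0$, and let $J$ be its middle third. For $\lambda_k=2\pi k/n\in J$ put

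$$\zeta_k=(2/n)^{1/2}\sum_{t=1}^nX_t\cos t\lambda_k .$$

The coefficient vectors are orthonormal, and their squared Fourier transforms are $O(1/n)$ outside $\pm J_0$. Hence the variances are bounded, and $E(\zeta_k-\zeta_l)^2\ge c$ for $k\ne l$ and large $n$.

Sudakov's inequality gives $E\max\zeta_k\ge c\sqrt{\log n}$. By Gaussian concentration, $\max\zeta_k$ has bounded variance (see Ledoux and Talagrand, 1991, Chapter 3). Since $I_n(\lambda_k)\ge\zeta_k^2/(4\pi)$, with probability tending to 1 there is $\lambda_*\in J$ with $I_n(\lambda_*)\ge c\log n$.

Bernstein's inequality $\|I_n'\|_\infty\le n\|I_n\|_\infty$ and a union bound over a grid of mesh $1/n$ show that $\|I_n\|_\infty\le C\log n$ with probability tending to 1. On these two events, $I_n\ge c\log n$ on an interval of length $c/n$ centered at $\lambda_*$.

Let $r=\theta\log n/n$. Let $\phi$ be a cutoff equal to 1 within $r/2$ of $\lambda_*$ and supported within $r$ of it. Then $\int\phi I_n\ge c_1r/\theta$ for large $n$, with $c_1$ independent of $\theta$. Fix $\theta$ so small that $c_1/\theta\ge2(\|f\|_\infty+b)+1$.

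Suppose that $d=\|\hat f_{n,\varepsilon}-f\|_\infty\le b$. The Euler equation, which holds trivially for $\varepsilon=0$, gives

$$r\le\Big|\int\phi(\hat f_{n,\varepsilon}-I_n)\Big|=2\varepsilon\Big|\int(g-g(\lambda_*))\phi''''\Big|\le C\varepsilon r^{-3}(d+\omega(r)).$$

For $\varepsilon\le(A\log n/n)^4$ this forces $d\ge c(\theta/A)^4-\omega(r)$, and the proposition follows.

## 9. Proof of Theorem 2.7.

Put $w_j=2^{-j}$ and

$$f(\lambda)=\exp(-|\lambda|^{-1/2})+\sum_{j\ge20}\frac1j\Big(1-\frac{\big||\lambda|-j^{-2}\big|}{w_j}\Big)_+,\qquad f(0)=0 .$$

The first term is Lipschitz and the triangles have disjoint supports. Hence

$$\omega(\delta)\le C\delta+2\sup_jj^{-1}\min(1,2^j\delta)=O(1/\log(1/\delta)).$$

Let $f_j$ be the triangle centered at $j^{-2}$. Its mass is $m_j=w_j/j$. Write $x=\lambda-j^{-2}$ and $\ell_j=w_j^{3/4}$, and define

$$Y_j=\int_{|x|\le2w_j}I_n,\qquad Z_j=\int_{2w_j<|x|\le\ell_j}|x|I_n .$$

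Fix a large $j_1$ and let $\mathcal J_n=\{j\ge j_1:\ nw_j\ge(\log n)^{3/2}\}$. We first show that, with probability tending to 1,

$$m_j/2\le Y_j\le2m_j\quad\text{and}\quad Z_j\le m_jw_j\qquad\text{for all }j\in\mathcal J_n. \tag{9.1}$$

For $|x|\le j^{-3}/2$ we have $f-f_j\le2e^{-j}$. By (A.1), $f-f_j$ therefore contributes at most $2e^{-j}+Cj^3/n\le Cj^3w_j$ to $EI_n$ on $|x|\le\ell_j$. The triangle $f_j$ contributes at most $Cm_j/(nx^2)$ on $2w_j\le|x|\le\ell_j$. Thus

$$\Big|\frac{EY_j}{m_j}-1\Big|\le\frac C{nw_j}+Cj^4w_j,\qquad\frac{EZ_j}{m_jw_j}\le\frac{Cj}{nw_j}+Cj^4w_j^{1/2}.$$

Also $\operatorname{Var}Y_j\le Cm_j/n$ by (A.2) and (A.3). By the inequalities of Chebyshev and Markov, (9.1) fails at $j$ with probability at most

$$Cj/(nw_j)+Cj^4w_j^{1/2}.$$

The first terms sum over $\mathcal J_n$ to $O((\log n)^{-1/2})$. The second terms form a convergent series, so it remains to treat each fixed $j\ge j_1$. For such $j$, $Y_j$ and $Z_j$ converge in probability to the corresponding integrals of $f$, which satisfy (9.1) strictly. This proves (9.1).

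We work on this event, and may also assume $\frac12\int f\le\int I_n\le2\int f$. Put $R_j=jw_j$ and $K_j^2=2\log(\ell_j/R_j)\asymp j$. For small $\varepsilon$, let $j\ge j_1$ be the least index with $5m_jw_j\le K_j\sqrt\varepsilon$. Then

$$m_jw_j\asymp K_j\sqrt\varepsilon,\qquad j\asymp\Lambda,\qquad w_j\asymp\varepsilon^{1/4}\Lambda^{3/4}.$$

In particular, if $\varepsilon_0$ is small and $n$ is large, then $j\in\mathcal J_n$ whenever $(\log n/n)^4\le\varepsilon\le\varepsilon_0$.

By (9.1),

$$\int_{|x|\le R_j}I_n\ge m_j/2,\qquad\int_{|x|\le\ell_j}|x|I_n\le5m_jw_j\le K_j\sqrt\varepsilon .$$

Moreover $m_jR_j/\sqrt{\varepsilon\Lambda}\asymp j$. Lemma 2.3 holds along every sequence of inputs satisfying these bounds, and hence uniformly over them. So, after decreasing $\varepsilon_0$,

$$\max_{|x|\le2R_j}\hat f_{n,\varepsilon}\ge c\,m_j^2K_j/\sqrt\varepsilon\asymp K_j^2/j\asymp1 .$$

On that interval $f\le1/j+2e^{-j}$. Decreasing $\varepsilon_0$ once more, we obtain $\|\hat f_{n,\varepsilon}-f\|_\infty\ge c$ throughout $(\log n/n)^4\le\varepsilon\le\varepsilon_0$.

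Proposition 2.6 covers smaller $\varepsilon$. For $\varepsilon\ge\varepsilon_0$, Proposition 2.1(ii) gives

$$g(0)\le2\pi\Big/\!\int I_n+10/\sqrt{\varepsilon_0}.$$

Thus $\hat f_{n,\varepsilon}(0)\ge c$, while $f(0)=0$. This completes the proof.

## 10. Proof of Theorem 2.8.

Write $\varepsilon=\varepsilon_n$, $\rho=\varepsilon^{1/10}$ and $\omega_n=\omega(\rho)+\rho$. Divide $[-\pi,\pi]$ into cells of equal length $s$, where $\log n/n=o(s)$ and $s=o(\varepsilon^{1/4})$. Note that $\log n/n=o(\rho^2)$.

Let $J$ be a cell with midpoint $\lambda$, and let $Z=\int_JI_n$. By (A.1), $EZ/s=f(\lambda)+O(\omega_n)$. Apply (A.2) with $D$ the $\rho$-neighborhood of $\pm\lambda$ on the circle. This gives

$$\sigma\le2\pi(f(\lambda)+\omega_n)/n+Cs/(n\rho),$$

so $\sigma\log n/s=o(f(\lambda)+\omega_n)$. Use (A.3) with $y=3\log n$ and the Borel–Cantelli lemma. With probability 1, for large $n$ and uniformly over the cells,

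$$\Big|\frac1s\int_JI_n-f(\lambda)\Big|\le o(1)f(\lambda)+C\omega_n. \tag{10.1}$$

Fix such a realization. Then $\int I_n$ is bounded, so $|G''|\le B=C\sqrt\Lambda$.

Let $\lambda_n\in[-\pi,\pi]$ be arbitrary and put $\eta=f(\lambda_n)$. It suffices to show that every subsequence has a further subsequence along which $\hat f_{n,\varepsilon}(\lambda_n)-\eta\to0$. We may assume that $\eta/\omega_n$ is bounded or tends to infinity.

*Case 1: $\eta/\omega_n$ is bounded.* Then $\eta\to0$, so we are in case (b), and $\lambda_n$ stays away from any free endpoint. Apply Proposition 2.1(v) with $M=C\omega_n$. Its radius satisfies $s=o(r)$ and $r=o(\rho)$, so (10.1) verifies the hypothesis. We obtain

$$\hat f_{n,\varepsilon}(\lambda_n)\le C\Lambda\omega_n\to0 .$$

*Case 2: $\eta/\omega_n\to\infty$.* Put $\xi=(\varepsilon/\eta^2)^{1/4}$ and

$$v(y)=\eta\,g(\lambda_n+\xi y),\qquad\iota(y)=I_n(\lambda_n+\xi y)/\eta .$$

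Then

$$2v''''=1/v-\iota,\qquad-2\le v''\le B .$$

We work on the part of the domain where $|y|\le Y=\rho/\xi$. For large $n$ we have $Y\ge\varepsilon^{-1/10}$. By (10.1), uniformly over intervals $J$ in this region,

$$\int_J\iota=|J|+o(1+|J|). \tag{10.2}$$

We first bound $v$. Suppose that $v\ge2$ on $J=(a,b)$, with $|J|\ge2$. Let $\Gamma\ge0$ be a triangular function with base $J$, whose vertex may lie over an end of $J$. Integrating (10.2) over the level sets of $\Gamma$ gives $\int\Gamma\iota\ge\frac34\int\Gamma$ for large $n$. Hence

$$\int\Gamma v''''\le-\tfrac18\int\Gamma. \tag{10.3}$$

Taking for $\Gamma$ the Dirichlet Green function of $-d^2/dy^2$ on $J$, we get

$$v''(y)\ge-2+(y-a)(b-y)/16. \tag{10.4}$$

Thus $|J|\le C\sqrt B=o(Y)$. So a component $J$ of $\{v>2\}$ that meets $[-Y/2,Y/2]$ can end only where $v=2$ or at a free endpoint.

If $v=2$ at both ends, then

$$\int_J(y-a)(b-y)v''=-2\int_J(v-2)<0 .$$

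With (10.4) this gives $|J|^2<160$. Since $v''\ge-2$, it follows that $v\le42$ on $J$.

If one end, say $a$, is a free endpoint and $|J|\ge2$, take $\Gamma(y)=b-y$ in (10.3). Then $-2\le v''(b)\le-|J|^2/16$, so $|J|<6$.

Hence $v\le42$ at every point of $[-Y/2,Y/2]$ whose distance from the free endpoints is at least 6.

Now take any interval of length 20 in the domain and within $[-Y/4,Y/4]$. Choose a cutoff $\phi$ equal to 1 on it, with support of bounded length and with bounded derivatives supported where $v\le42$. If a free endpoint is near, let $\phi=1$ up to that endpoint. Then

$$\int\phi/v=\int\phi\iota+2\int v\phi''''\le C .$$

So $\int|v''''|\le C$ on the interval, while $0<v\le42$ on more than half of it. It follows that $v,v',v'',v'''$ are bounded there by an absolute constant. The bounds on $v'$ and $\int1/v$ then give $v\ge c$.

By the Arzelà–Ascoli theorem and (10.2), a subsequence converges locally, with three derivatives, to a solution of

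$$2v''''=1/v-1 .$$

The limit and its first three derivatives are bounded. It is defined on the line, or on a half-line with $v''=v'''=0$ at the end. Put $z=v-1$ and $W=(z')^2-zz''$. Then

$$W'=z'z''-zz''',\qquad W''=(z'')^2+z^2/(2v).$$

Thus $W$ is bounded and convex, and $W'$ vanishes at the end if there is one. So $W$ is constant and $z\equiv0$. We conclude that $\hat f_{n,\varepsilon}(\lambda_n)/\eta\to1$, which proves the theorem.

## Appendix to the proofs of Theorems 2.5, 2.7 and 2.8

We collect the standard facts about the periodogram used above. Its mean is a convolution with the Fejér kernel $\Phi_n$:

$$EI_n=\Phi_n*f,\qquad\int\Phi_n=1,\qquad0\le\Phi_n(x)\le C/(nx^2)\quad(|x|\le\pi). \tag{A.1}$$

Let $0\le\phi\le1$ and $Z=\int\phi I_n$. Then $Z=X^TAX$ with $A$ nonnegative definite. Since $\int I_n=|X|^2/n$, we have $\|A\|\le1/n$. The covariance matrix $R_n(f)$ is linear in $f$ and has norm at most $2\pi\|f\|_\infty$.

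The variable $Z$ is distributed as a sum of independent $\chi_1^2$ variables weighted by the eigenvalues $\sigma_i$ of $A^{1/2}R_n(f)A^{1/2}$. For a symmetric set $D$, split $f=f1_D+f1_{D^c}$ and bound the norm of the second matrix by its trace. This gives

$$\sigma:=\max_i\sigma_i\le\frac{2\pi}n\sup_Df+\int\phi\cdot\big(\Phi_n*(f1_{D^c})\big). \tag{A.2}$$

In particular $\sigma\le2\pi\|f\|_\infty/n$.

Finally, $\sum\sigma_i^2\le\sigma EZ$. The variance formula and Lemma 1 of Laurent and Massart (2000) therefore give, for $y>0$,

$$\operatorname{Var}Z\le2\sigma EZ,\qquad P\big(|Z-EZ|>2\sqrt{y\sigma EZ}+2y\sigma\big)\le2e^{-y}. \tag{A.3}$$
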